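# Optimal oracle inequalities for covariance estimation in an arbitrary dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the covariance matrix of a process from $N$ noisy trajectories observed at $n$ points, when the process is approximately sparse in a dictionary of $M$ functions. The oracle inequality of Bigot, Biscay, Loubes and Muñiz-Alvarez for the group Lasso requires a strongly incoherent dictionary. Its remainder grows like $(n/N)^2$ and does not vanish as $N\to\infty$. We prove oracle inequalities in Frobenius and operator norms that hold for every dictionary, with remainders free of $n$ and logarithmic in $M$. For dictionaries with well-conditioned sparse submatrices, a lower bound shows that the Frobenius rate is minimax in all parameters, including the uncertainty on the noise covariance. We also construct an estimator by convex programming that satisfies an oracle inequality with leading constant one under the compatibility condition of the ordinary Lasso. No tuning of the group Lasso attains these bounds.

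**MSC:** 62G05, 62H12, 62H25.

## 1 Introduction

Consider a centered real process $X$ with finite second moments and design points $t_1,\dots,t_n$. The data are
$$\widetilde X_i=X_i+\mathcal E_i\in\mathbb R^n,\qquad i=1,\dots,N. \tag{1.1}$$
The $X_i$ are independent copies of $(X(t_1),\dots,X(t_n))^\top$, whose covariance $\Sigma$ is to be estimated. The $\mathcal E_i$ are independent $\mathcal N(0,\Gamma)$ vectors, independent of the $X_i$. Write $S=N^{-1}\sum_iX_iX_i^\top$ and $\widetilde S=N^{-1}\sum_i\widetilde X_i\widetilde X_i^\top$. A dictionary evaluated at the design points gives an $n\times M$ matrix $G$, whose columns $G_k$ we normalize to have unit length.

Bigot et al. (2011) fit $G\Psi G^\top$ to $\widetilde S$ with a group Lasso penalty on the columns of $\Psi$. Their Theorem 1 states that, with probability at least $1-M^{1-\delta}$, for every symmetric $\Psi$ with at most $s$ nonzero columns,
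$$\|\widehat\Sigma_\lambda-\Sigma\|_F^2\le(1+\epsilon)\Big\{4\|G\Psi G^\top-\Sigma\|_F^2+8\|S-\Sigma\|_F^2+C(\epsilon)\frac{\|G\|_2^2\|\Gamma\|_2^2}{\kappa^2}\Big(1+\sqrt{\tfrac nN}+\sqrt{\tfrac{2\delta\log M}N}\Big)^4s\Big\}. \tag{1.2}$$
Here $\kappa>0$ comes from a coherence condition recalled in Section 3.1. Their operator norm bound also requires exact sparsity and a lower bound on the nonzero columns.

Sharper results are available for orthonormal dictionaries. Rigollet and Tsybakov (2012) give oracle inequalities for entrywise thresholding. With white noise, Cai, Ma and Wu (2013) and Vu and Lei (2013) obtain minimax rates for the principal subspace, and Cai, Ma and Wu (2015) obtain the minimax rate for $\Sigma$ in operator norm when $s$ is known. Koltchinskii, Lounici and Tsybakov (2016) treat a Gaussian process of rank $r$ in white noise, spanned by the first $s$ elements of a basis. For $\|\Sigma\|_2\le\Lambda$ and noise variance $\sigma^2$, they bound the squared Frobenius risk between constant multiples of $\min(\Lambda,\sigma^2)^2rs/N$ and $(\Lambda+\sigma^2)^2rs/N$. We know of no improvement of (1.2) in its own setting, which allows a redundant dictionary, correlated noise, and a process that is neither Gaussian nor exactly sparse.

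This paper works in that setting. Theorem 1 removes from (1.2) both the condition on the dictionary and the dependence on $n$. For a Gaussian process of rank $r\le N$ spanned by $s$ dictionary elements, its squared error is at most of order
$$rb^2+\frac{r^2\Lambda^2}N+\frac{\sigma^2(\Lambda+\sigma^2)\,s\,\{r+\log(eM/s)\}}N,$$
where $b$ measures the uncertainty on $\Gamma$. Theorem 4 shows that this rate, truncated at $r\Lambda^2$, is minimax. The estimator of Theorem 1 searches over subsets of the dictionary. Theorem 2 gives a convex alternative, and Theorem 3 treats the operator norm. None of the estimators uses $s$, $r$, $\Lambda$ or $b$. Numerical constants have not been optimized.

Section 2 defines the estimators. Section 3 states and discusses the results. The proofs are in the Appendix.

## 2 Model and definition of the estimators

Throughout, $M\ge2$ and $\delta>1$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_1$ for the sum of the absolute values of the entries. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

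We are given $\sigma>0$ and a matrix $\Gamma_0$ such that
$$\Gamma\preceq\Gamma_0\preceq\sigma^2I_n,\qquad\text{and we put}\quad b=\|\Gamma_0-\Gamma\|_2\le\sigma^2. \tag{2.1}$$
The tuning in (1.2) uses $\|\Gamma\|_2$, and with that information one can take $\sigma^2=\|\Gamma\|_2$ and $\Gamma_0=\sigma^2I_n$. This choice gives $b=0$ for white noise. The matrix $\Gamma$ may be singular.

Let $\mathbf X,\mathbf E,\mathbf Y$ be the $n\times N$ matrices with columns $X_i/\sqrt N$, $\mathcal E_i/\sqrt N$, $\widetilde X_i/\sqrt N$. Our matrix regression model is
$$T:=\widetilde S-\Gamma_0=S+Z-(\Gamma_0-\Gamma),\qquad Z=\mathbf X\mathbf E^\top+\mathbf E\mathbf X^\top+\mathbf E\mathbf E^\top-\Gamma. \tag{2.2}$$

For $J\subset\{1,\dots,M\}$, let $V_J$ be the span of $(G_k)_{k\in J}$ and $P_J$ the orthogonal projector onto it. The candidate matrices form the closed cone $\mathcal C=\{G\Psi G^\top:\Psi\succeq0\}$. For $A\in\mathcal C$, let $r(A)$ be its rank, and let $s(A)$ be the least $|J|$ such that $V_J$ contains its range. Set
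$$x_0=0,\qquad x_k=(\delta+1)\,k\log(eM/k),\quad 1\le k\le M.$$

**The selection estimator.** Define
$$\operatorname{pen}(A)=\frac{\sigma^2}N\Big\{s(A)\big(\operatorname{tr}A+\sigma^2r(A)\big)+x_{s(A)}\big(\|A\|_2+\sigma^2\big)\Big\}.$$
For $0<\epsilon\le1$ and $K_0=1.2\cdot10^5$, let
$$\widehat\Sigma_{\rm sel}\in\operatorname*{argmin}_{A\in\mathcal C}\Big\{\|T-A\|_F^2+\frac{K_0}\epsilon\operatorname{pen}(A)\Big\}. \tag{2.3}$$
A minimizer exists because the criterion is coercive and lower semicontinuous. Bunea, She and Wegkamp (2012) penalize rank and support jointly in multivariate regression. In (2.2), the size of the error $Z$ depends on the unknown signal. Our penalty therefore also involves the trace and norm of the candidate.

**The convex estimator.** Put
$$\eta=\sqrt{2\log(4M^{1+\delta})/N},\qquad\sigma_+=\sigma(1+\eta),\qquad\mu=6\sigma^2\eta(1+\eta).$$
For an $n\times N$ matrix $B$, let $\rho(B)=N^{-1/2}\|B\|_F+\eta\|B\|_2$. First compute
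$$\nu=2\sigma\min\Big\{\rho(B):\ \max_k\|(\mathbf Y-B)^\top G_k\|\le\sigma_+\Big\}. \tag{2.4}$$
For $\tau\in\mathcal T=\{1,2,4,\dots\}$, let $\widehat A_\tau=G\widehat\Psi G^\top$, where
$$\widehat\Psi\in\operatorname*{argmin}_{\Psi\succeq0}\Big\{\|T-G\Psi G^\top\|_F^2+2(5\nu+6\mu\tau)\sum_{k=1}^M\|G\Psi_k\|+4\mu|\Psi|_1\Big\} \tag{2.5}$$
and $\Psi_k$ is the $k$th column of $\Psi$. The penalty is a variant of the sparse group Lasso of Simon et al. (2013). We choose $\tau$ by the method of Lepski (1991). With $q(\tau)=8\nu\tau+12\mu\tau^2$, set
$$\hat\tau=\min\big\{\tau\in\mathcal T:\ \|\widehat A_\tau-\widehat A_{\tau'}\|_F\le4q(\tau')\text{ for all }\tau'\in\mathcal T,\ \tau'>\tau\big\},\qquad\widehat\Sigma_{\rm cvx}=\widehat A_{\hat\tau}.$$
Since $\operatorname{tr}(TG\Psi G^\top)\le\|T\|_2\sum_k\|G\Psi_k\|$, we have $\widehat A_\tau=0$ once $6\mu\tau\ge\|T\|_2$. The procedure thus requires $O(\log(2+\|T\|_2/\mu))$ semidefinite programs of polynomial size.

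## 3 Consistency and optimality of the estimators

### 3.1 Notations and assumptions

The upper bounds assume only (1.1) and (2.1). For the convex estimator, the dictionary enters through the following quantity.

**Definition 1.** Let $h(J)\in[0,\infty]$ be the infimum of the numbers $h\geq 0$ such that
$$|\beta_J|_1\le h\|G\beta\|+\tfrac23|\beta_{J^c}|_1\qquad\text{for all }\beta\in\mathbb R^M. \tag{3.1}$$
For $A\in\mathcal C$, let $h(A)$ be the least $h(J)$ such that $V_J$ contains the range of $A$.

Inequality (3.1) is a form of the compatibility condition for the ordinary Lasso (van de Geer and Bühlmann, 2009). It concerns $G$ alone, although the design of the matrix regression is $G\otimes G$.

Let $\theta=\max_{j\ne k}|G_j^\top G_k|$, and let $\rho_{\min}(s)$ be the minimum of $\|G\beta\|^2$ over $s$-sparse unit vectors. The condition behind (1.2) is that, for $c_0=3+4/\epsilon$,
$$\kappa^2:=\rho_{\min}(s)^2-c_0\theta\|G\|_2^2\,s>0. \tag{3.2}$$

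**Proposition 1.** *Let $J\ne\emptyset$ and $\phi>0$. If $\|G\beta\|^2\ge\phi^2|\beta_J|_1^2/|J|$ whenever $|\beta_{J^c}|_1\le\frac32|\beta_J|_1$, then $h(J)^2\le|J|/\phi^2$. Under (3.2), this holds with $\phi=\kappa$ whenever $|J|\le s$.*

Condition (3.2) is much more restrictive than compatibility. If $M\ge2n$, then $\theta\ge(2n)^{-1/2}$ by the Welch bound, and $\|G\|_2^2\ge M/n$. Hence (3.2) forces $s<n^{3/2}/M$, and it never holds when $M\ge n^{3/2}$. Compatibility is well known to hold for Gaussian random dictionaries, with $\phi$ of order one, as soon as $s\log M\le cn$.

### 3.2 Oracle inequalities for the Frobenius norm

**Theorem 1.** *For every dictionary, with probability at least $1-M^{1-\delta}$,*
$$\|\widehat\Sigma_{\rm sel}-\Sigma\|_F\le\inf_{A\in\mathcal C}\Big\{(1+\epsilon)\|A-\Sigma\|_F+3\|S-\Sigma\|_F+2\sqrt{\frac{K_0}\epsilon\big(b^2r(A)+\operatorname{pen}(A)\big)}\Big\}.$$

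Restricting the oracle to $\Psi\succeq0$ loses nothing. The best approximation of $\Sigma$ by $G\Psi G^\top$, with $\Psi$ symmetric and supported on $J\times J$, is $A=P_J\Sigma P_J\in\mathcal C$. For this $A$, with $|J|=s$,
$$b^2r(A)+\operatorname{pen}(A)\le b^2s+\frac{\sigma^2}N\Big\{s\operatorname{tr}\Sigma+\sigma^2s^2+x_s(\|\Sigma\|_2+\sigma^2)\Big\}. \tag{3.3}$$
This is free of $n$, $\kappa$ and $\|G\|_2$, and it tends to zero as $N\to\infty$ when $b=0$.

For Gaussian $X$, the new bound is never of larger order than the mean of the right side of (1.2). Indeed, $x_s^2\le2(\delta+1)^2sM$, so (3.3) is at most $(\operatorname{tr}\Sigma)^2/N+C_\delta\sigma^4s(1+M/N)$. The first term is at most $\mathbb E\|S-\Sigma\|_F^2$. With $\sigma^2=\|\Gamma\|_2$, the second is dominated by the last term of (1.2), because $\kappa\le1$ and $\|G\|_2^2\ge\max(1,M/n)$.

*Remark.* A remainder that depends on the signal is needed. The regression model of Bigot et al. (2011) omits the products $\mathbf X\mathbf E^\top+\mathbf E\mathbf X^\top$, and (1.2) needs an additional term to account for them. To see this, take $G=\Gamma=I_n$ and $X_i=\pm\sqrt\Lambda\,G_1$ with fair signs. Then $S=\Sigma$, and the right side of (1.2) at $\Psi=\Sigma$ is free of $\Lambda$. By (A.10) below, $\|\widehat\Sigma_\lambda-\widetilde S\|_F$ is also bounded independently of $\Lambda$. Yet $\widetilde S_{11}-\Sigma_{11}$ contains a Gaussian term of variance $4\Lambda/N$. All our comparisons are with (1.2) as stated.

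**Theorem 2.** *For every dictionary, with probability at least $1-M^{1-\delta}$, for all $A\in\mathcal C$ with $h(A)<\infty$,*
$$\begin{aligned}\|\widehat\Sigma_{\rm cvx}-\Sigma\|_F\le{}&\|A-\Sigma\|_F+2\|S-\Sigma\|_F+2b\sqrt{r(A)}\\&+320\,\sigma\Big(\sqrt{\frac{\operatorname{tr}S}N}+\eta\|S\|_2^{1/2}\Big)h(A)+1440\,\sigma^2\eta(1+\eta)\,h(A)^2.\end{aligned}$$

Suppose that $h(A)^2\le s/\phi^2$, as in Proposition 1, and that $\log M\le N$. The squares of the last three terms are then at most of order
$$b^2r(A)+\frac{\sigma^2s\,(\operatorname{tr}S+\|S\|_2\log M)}{\phi^2N}+\frac{\sigma^4s^2\log M}{\phi^4N}. \tag{3.4}$$
The random quantities satisfy $\mathbb E\operatorname{tr}S=\operatorname{tr}\Sigma$ and $\|S\|_2\le\|\Sigma\|_2+\|S-\Sigma\|_2$.

### 3.3 An oracle inequality for the operator norm

Let $u_k=40\sigma\sqrt{x_k/N}$ and $w_k(A)=u_k\sqrt{\|A\|_2+\sigma^2}+2u_k^2$. In the spirit of Goldenshluger and Lepski (2011), define
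$$F_0(A)=\max_J\big\{\|P_J(T-A)P_J\|_2-2w_{|J|}(A)\big\},\qquad F(A)=F_0(A)+6w_{s(A)}(A).$$
The maximum includes $J=\emptyset$, so $F_0\ge0$. The function $F$ is coercive and lower semicontinuous. Let $\widehat\Sigma_{\rm op}$ minimize it over $\mathcal C$.

**Theorem 3.** *For every dictionary, with probability at least $1-M^{1-\delta}$,*
$$\|\widehat\Sigma_{\rm op}-\Sigma\|_2\le\inf_{A\in\mathcal C}\big\{6\|A-\Sigma\|_2+5\|S-\Sigma\|_2+4b+24\,w_{s(A)}(A)\big\}.$$

Unlike Theorem 3 of Bigot et al. (2011), this requires no incoherence, no exact sparsity and no minimal signal strength. Its target is $\Sigma$ itself, with no projected noise covariance added.

Suppose that $X$ is Gaussian, $\Sigma\in\mathcal C$ has sparsity $s$, rank $r$ and norm $\Lambda$, and $s\log(eM/s)\le N$. The squared error is then at most of order
$$b^2+\frac{r\Lambda^2}N+\frac{\sigma^2(\Lambda+\sigma^2)s\log(eM/s)}N.$$
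For $b=0$, this is the rate that Cai, Ma and Wu (2015) obtain for $G=I_n$, white noise and known $s$.

### 3.4 Lower bounds and comparison with the group Lasso

Take $\Gamma_0=\sigma^2I_n$. Let $2\le s\le M$, $1\le r\le s$, $\Lambda>0$ and $0\le b_0\le\sigma^2$. Let $\mathcal P$ be the set of models (1.1) in which $X$ is Gaussian and
$$\Sigma\in\mathcal C,\quad s(\Sigma)\le s,\quad r(\Sigma)\le r,\quad\|\Sigma\|_2\le\Lambda,\quad(\sigma^2-b_0)I_n\preceq\Gamma\preceq\sigma^2I_n.$$
Put
$$\mathcal R=\min\Big\{r\Lambda^2,\ \ rb_0^2+\frac{r^2\Lambda^2}N+\frac{\sigma^2(\Lambda+\sigma^2)s\{r+\log(eM/s)\}}N\Big\}.$$

**Theorem 4.** *(i) Let $G$ be arbitrary. If $r\le N$, then $\widehat\Sigma_{\rm sel}$ with $\epsilon=1$ satisfies, for all $0<\gamma<1$,*
$$\sup_{\mathcal P}\mathbb P\big(\|\widehat\Sigma_{\rm sel}-\Sigma\|_F^2>C_\delta\mathcal R/\gamma\big)\le\gamma+M^{1-\delta},$$
*where $C_\delta$ depends only on $\delta$. If $r>N$, the zero estimator has squared error at most $\mathcal R$.*

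*(ii) Suppose that $\omega^{-1}\|\beta\|^2\le\|G\beta\|^2\le\omega\|\beta\|^2$ for all $\beta$ with at most $2s$ nonzero entries. Then, for some $c_\omega>0$ depending only on $\omega$,*
$$\inf_{\widehat\Sigma}\sup_{\mathcal P}\mathbb P\big(\|\widehat\Sigma-\Sigma\|_F^2\ge c_\omega\mathcal R\big)\ge\tfrac12.$$

Consider now the convex estimator, for a dictionary as in (ii) that satisfies the compatibility condition with $\phi$ of order one on sets of size at most $s$. Let $s\le\sqrt M$ and $\max(r,\log M)\le N$. Theorem 2, applied with $A=\Sigma$ and with $A=0$, bounds its squared error in probability by a multiple of $\min\{r\Lambda^2,\ \mathcal R+\sigma^4s^2\log M/N\}$. It is therefore minimax in each of the following cases:

- $\Lambda\ge\sigma^2s$;
- $r=s$, $b_0=\sigma^2$ and $s\log M\le N$. This is the setting of (1.2), with unrestricted rank and only a bound on $\|\Gamma\|_2$.

In other regimes the last term of (3.4) can exceed $\mathcal R$. There is evidence that some such term is the price of polynomial time. An estimator with error below $\vartheta/2$ distinguishes $\Sigma=0$ from an $s$-sparse spike of size $\vartheta$. For a range of sparsities, that problem is hard under the planted clique conjecture when $\vartheta$ is well below $\sigma^2s/\sqrt N$ (Brennan and Bresler, 2019). We do not prove a computational lower bound here.

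Finally, a change of estimator is necessary. For $G=I_n$, the group Lasso is
$$\widehat\Sigma_\lambda=\operatorname*{argmin}_{\Psi=\Psi^\top}\Big\{\|\widetilde S-\Psi\|_F^2+2\lambda\sum_k\|\Psi_k\|\Big\}.$$

**Proposition 2.** *Let $G=\Gamma=\Gamma_0=I_n$ and $\sigma=1$. Let $X$ be Gaussian with $\Sigma=\sqrt{n/N}\,G_1G_1^\top$. Suppose that $N\to\infty$, $n/N\to\infty$ and $(\log n)/N\to0$. Then, with probability tending to one,*
$$\inf_{\lambda\ge0}\|\widehat\Sigma_\lambda-\Sigma\|_F\ge\tfrac14\|\Sigma\|_F.$$
*The same holds if $\widetilde S$ is replaced by $\widetilde S-I_n$ in the criterion. In contrast, the Frobenius errors of $\widehat\Sigma_{\rm sel}$ and $\widehat\Sigma_{\rm cvx}$ are $o_P(\|\Sigma\|_F)$.*

## A Appendix

### A.1 Notations and standard facts

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The proofs of Theorems 1–3 are conditional on $\mathbf X$. The sequence $x_k$ is increasing, $x_k\ge k$, and $x_k\le x_i+x_j$ whenever $k\le i+j$. We use the following classical results.

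**(F1)** (Davidson and Szarek, 2001, Theorem II.13.) Let $W$ be an $i\times j$ standard Gaussian matrix with $i\le j$. Then $\mathbb E\|W\|_2\le\sqrt i+\sqrt j$. Each of the events $\{s_{\max}(W)>\sqrt j+\sqrt i+y\}$ and $\{s_{\min}(W)<\sqrt j-\sqrt i-y\}$ for its extreme singular values has probability at most $e^{-y^2/2}$.

**(F2)** (Gaussian isoperimetry and concentration; Ledoux, 2001.) Let $\xi$ be a standard Gaussian vector. If $\mathbb P(\xi\in\mathcal A)\ge\frac12$, then $\mathbb P(\operatorname{dist}(\xi,\mathcal A)>y)\le e^{-y^2/2}$. For a fixed matrix $B$, $\mathbb P(\|B\xi\|>\|B\|_F+y\|B\|_2)\le e^{-y^2/2}$.

**(F3)** (Laurent and Massart, 2000, Lemma 1.) $\mathbb P(|\chi^2_N/N-1|>2\sqrt{y/N}+2y/N)\le2e^{-y}$.

**(F4)** (Fano's inequality.) Let $(\mathbb P_V)_{V\in\mathcal V}$ be laws whose parameters are at mutual distances at least $2d_0$, with $\log|\mathcal V|\ge2$. Suppose that $\mathrm{KL}(\mathbb P_V,\mathbb P_0)\le\frac18\log|\mathcal V|$ for all $V$ and some law $\mathbb P_0$. Then every estimator has error at least $d_0$ with probability at least $\frac12$ under some $\mathbb P_V$.

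The first lemma explains why the uncertainty on $\Gamma$ is weighted by the rank and requires no penalty.

**Lemma 1.** *If $A,A'\succeq0$, then $-\langle\Gamma_0-\Gamma,A'-A\rangle\le b\sqrt{r(A)}\,\|A'-A\|_F$.*

**Proof.** The quadratic form of $D=A'-A$ is nonnegative on $\ker A$, so the negative part $D_-$ has rank at most $r(A)$. Since $0\preceq\Gamma_0-\Gamma\preceq bI_n$, the left side is at most $b\operatorname{tr}D_-\le b\sqrt{r(A)}\|D\|_F$. $\square$

### A.2 Proof of Proposition 1

If $|\beta_{J^c}|_1>\frac32|\beta_J|_1$, then (3.1) holds for every $h\ge0$. Otherwise it holds with $h=\sqrt{|J|}/\phi$ by hypothesis. For $|J|\le s$ and $|\beta_{J^c}|_1\le\frac32|\beta_J|_1$,
$$\|G\beta\|^2\ge\rho_{\min}(s)\|\beta_J\|^2-2\theta|\beta_J|_1|\beta_{J^c}|_1\ge\big(\rho_{\min}(s)-3\theta s\big)\frac{|\beta_J|_1^2}{|J|}.$$
The factor in parentheses is at least $\kappa^2$, because $\rho_{\min}(s)\le1\le\|G\|_2^2$ and $c_0\ge3$. $\square$

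### A.3 Proof of Theorem 1

Put $\alpha_k=\sqrt{k/N}$ and $\zeta_k=\sqrt{x_k/N}$.

**Lemma 2.** *With probability at least $1-M^{1-\delta}$, for every $J$, with $k=|J|$, and every symmetric $D=P_JDP_J$,*
$$|\langle Z,D\rangle|\le14\Big\{\sigma\alpha_k\|D\mathbf X\|_*+\sigma\zeta_k\|D\mathbf X\|_F+\sigma^2(\alpha_k+\alpha_k^2)\|D\|_*+\sigma^2\zeta_k\|D\|_F+\sigma^2\zeta_k^2\|D\|_2\Big\}. \tag{A.1}$$

**Proof.** Fix $J\ne\emptyset$ and drop the indices $J$ and $k$. Write $\mathbf E=\Gamma^{1/2}\Xi/\sqrt N$ with $\Xi$ standard Gaussian. Let $Q$ be the projector of $\mathbb R^N$ onto the row space of $P\mathbf X$, which has dimension at most $k$. Factor $P\Gamma^{1/2}=BU^\top$, where $U$ has at most $k$ orthonormal columns and $\|B\|_2\le\sigma$.

Apply (F1), with $y=2\le2\sqrt k$, to the largest singular value of $U^\top\Xi Q$ and to both extreme singular values of $U^\top\Xi$. The lower estimate is not needed if $\alpha>1$. The closed set of matrices $\Xi$ for which
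$$\|P\mathbf EQ\|_2\le4\sigma\alpha,\qquad\|P\mathbf E\|_2\le\sigma(1+3\alpha),\qquad\|P(\mathbf E\mathbf E^\top-\Gamma)P\|_2\le\sigma^2(6\alpha+9\alpha^2) \tag{A.2}$$
then has probability at least $1-3e^{-2}>\frac12$. By (F2), with probability at least $1-e^{-x_k}$ we can write $\mathbf E=\mathbf E'+H$, where $\mathbf E'$ satisfies (A.2) and $\|H\|_F\le\sqrt2\sigma\zeta$. Now
$$\langle Z,D\rangle=2\langle\mathbf E',D\mathbf X\rangle+2\langle H,D\mathbf X\rangle+\langle\mathbf E'\mathbf E'^\top-\Gamma,D\rangle+2\langle H,D\mathbf E'\rangle+\langle HH^\top,D\rangle.$$
Since $D\mathbf X=PD\mathbf XQ$, the absolute values of these five terms are at most, respectively,
$$8\sigma\alpha\|D\mathbf X\|_*,\quad2\sqrt2\sigma\zeta\|D\mathbf X\|_F,\quad\sigma^2(6\alpha+9\alpha^2)\|D\|_*,\quad2\sqrt2\sigma^2\zeta(1+3\alpha)\|D\|_F,\quad2\sigma^2\zeta^2\|D\|_2.$$
From $\|D\|_F^2\le\|D\|_*\|D\|_2$ we get $2\alpha\zeta\|D\|_F\le\alpha^2\|D\|_*+\zeta^2\|D\|_2$, and (A.1) follows for this $J$.

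Finally, $k\log(eM/k)\ge\max(k,\log M)$, so
$$\sum_{k=1}^M\binom Mke^{-x_k}\le\sum_{k=1}^Me^{-\delta k\log(eM/k)}\le M^{1-\delta}\sum_{k\ge1}e^{-k}\le M^{1-\delta}.\qquad\square$$

The next lemma replaces the unknown $\mathbf X$ by the candidates themselves. It splits their difference so that the larger support is never multiplied by the trace, rank or norm of the other candidate.

**Lemma 3.** *On the event of Lemma 2, for all $A_1,A_2\in\mathcal C$,*
$$|\langle Z,A_2-A_1\rangle|\le120\,(R\sqrt{\bar p}+\bar p),$$
*where $R=\|S-A_1\|_F+\|S-A_2\|_F$ and $\bar p=\operatorname{pen}(A_1)+\operatorname{pen}(A_2)$.*

**Proof.** By symmetry, assume $s(A_1)\le s(A_2)$. Let $J_1,J_2$ be sets attaining these sparsities, and let $P=P_{J_1}$. Then
$$A_2-A_1=D_1+D_2,\qquad D_1=PA_2P-A_1,\qquad D_2=A_2-PA_2P.$$
The two pieces are orthogonal, so $\|D_i\|_F\le\|A_2-A_1\|_F\le R$. Each is a difference of positive semidefinite matrices. Each therefore has range in $V_J$, nuclear norm at most $t$, operator norm at most $a$ and rank at most $m$, with the following values.

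| | $J$ | $t$ | $a$ | $m$ |
|---|---|---|---|---|
| $D_1$ | $J_1$ | $\operatorname{tr}A_1+\operatorname{tr}A_2$ | $\lVert A_1\rVert_2+\lVert A_2\rVert_2$ | $r(A_1)+r(A_2)$ |
| $D_2$ | $J_1\cup J_2$ | $2\operatorname{tr}A_2$ | $\lVert A_2\rVert_2$ | $2r(A_2)$ |

With $k=|J|$, put $p=\sigma^2\{\alpha_k^2(t+\sigma^2m)+\zeta_k^2(a+\sigma^2)\}$. Since $s(A_1)\le s(A_2)$, we have $p\le\bar p$ for $D_1$ and $p\le4\operatorname{pen}(A_2)\le4\bar p$ for $D_2$.

Let $D$ be either piece. In both cases $\operatorname{tr}A_2\le t$ and $\|A_2\|_2\le a$. Let $W=|S-A_2|$ be the matrix absolute value, so that $S\preceq A_2+W$ and $\|W\|_F\le R$. Then
$$\|D\mathbf X\|_F^2=\operatorname{tr}(SD^2)\le\|A_2\|_2\|D\|_F^2+\|W\|_F\|D\|_2\|D\|_F\le2aR^2.$$
Next, $\|D\mathbf X\|_*=\operatorname{tr}[(DSD)^{1/2}]\le\operatorname{tr}[(D(A_2+W)D)^{1/2}]$. The last quantity is the nuclear norm of the block matrix $(DA_2^{1/2},DW^{1/2})$. The triangle inequality and $\|BB'\|_*\le\|B\|_F\|B'\|_F$ give
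$$\|D\mathbf X\|_*\le\|DA_2^{1/2}\|_*+\big\||D|^{1/2}\cdot|D|^{1/2}W^{1/2}\big\|_*\le\|D\|_F\sqrt{\operatorname{tr}A_2}+\sqrt{\|D\|_*\langle|D|,W\rangle}\le2R\sqrt t.$$

Insert these bounds in (A.1), using $\alpha_k\|D\|_*\le\alpha_k\sqrt mR$ and $\alpha_k^2\|D\|_*\le\alpha_k^2t$. By Cauchy–Schwarz,
$$|\langle Z,D\rangle|\le14\Big\{R\big(2\sigma\alpha_k\sqrt t+\sigma\zeta_k\sqrt{2a}+\sigma^2\alpha_k\sqrt m+\sigma^2\zeta_k\big)+p\Big\}\le14(R\sqrt{8p}+p).$$
The sum over the two pieces is at most $14(3R\sqrt{8\bar p}+5\bar p)\le120(R\sqrt{\bar p}+\bar p)$. $\square$

We now prove the theorem on the event of Lemma 2. Fix $A\in\mathcal C$ and write $\widehat A=\widehat\Sigma_{\rm sel}$. Put $d=\|S-A\|_F$, $\hat d=\|S-\widehat A\|_F$, $R=d+\hat d$, $K=K_0/\epsilon$ and $\bar p=\operatorname{pen}(A)+\operatorname{pen}(\widehat A)$. By (2.2), (2.3) and Lemmas 1 and 3,
$$\begin{aligned}\hat d^2+K\operatorname{pen}(\widehat A)&\le d^2+K\operatorname{pen}(A)+240(R\sqrt{\bar p}+\bar p)+2b\sqrt{r(A)}\,R\\&\le d^2+K\operatorname{pen}(A)+\frac\epsilon4R^2+\Big(\frac{8\cdot120^2}\epsilon+240\Big)\bar p+\frac{8b^2r(A)}\epsilon.\end{aligned}$$
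The coefficient of $\bar p$ is at most $K$, and $R^2\le2d^2+2\hat d^2$. Hence
$$(1-\epsilon/2)\hat d^2\le(1+\epsilon/2)d^2+2K\operatorname{pen}(A)+8b^2r(A)/\epsilon.$$
For $\epsilon\le1$ we have $(1+\epsilon/2)/(1-\epsilon/2)\le(1+\epsilon)^2$. Therefore $\hat d\le(1+\epsilon)d+2\sqrt{K(\operatorname{pen}(A)+b^2r(A))}$. Two applications of the triangle inequality replace $S$ by $\Sigma$. $\square$

### A.4 Proof of Theorem 2

**Lemma 4.** *With probability at least $1-M^{1-\delta}$, we have $\nu\le2\sigma\rho(\mathbf X)$ and, for all symmetric $M\times M$ matrices $\Delta$,*
$$|\langle Z,G\Delta G^\top\rangle|\le\nu\sum_k\|G\Delta_k\|+\mu|\Delta|_1.$$

**Proof.** Let $\overline{\mathbf X}$ minimize $\rho(B)$ subject to $\max_k\|(\mathbf X-B)^\top G_k\|\le2\sigma_+$. This matrix does not depend on the noise. Each $\mathbf E^\top G_k$ is a standard Gaussian vector multiplied by a constant not exceeding $\sigma/\sqrt N$. Put $y=\log(4M^{1+\delta})$. By (F3), the scalar Gaussian tail bound and (F2), the following hold outside an event of probability at most $(2M^2+M^2+M)e^{-y}\le M^{1-\delta}$:

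(a) $|v^\top(\mathbf E\mathbf E^\top-\Gamma)v|\le\sigma^2(\sqrt2\eta+\eta^2)\|v\|^2$ for the $M^2$ vectors $v=G_k$ and $v=G_j\pm G_k$, $j<k$;

(b) $|G_j^\top(\mathbf X-\overline{\mathbf X})\mathbf E^\top G_k|\le2\sigma_+\sigma\eta$ for all $j,k$;

(c) $\|\overline{\mathbf X}\mathbf E^\top G_k\|\le\sigma\rho(\overline{\mathbf X})$ for all $k$.

By (a), $\max_k\|\mathbf E^\top G_k\|\le\sigma_+$. Thus $\mathbf X$ is feasible in (2.4), and every matrix feasible in (2.4) is feasible in the definition of $\overline{\mathbf X}$. It follows that
$$2\sigma\rho(\overline{\mathbf X})\le\nu\le2\sigma\rho(\mathbf X). \tag{A.3}$$
Now write
$$\langle Z,G\Delta G^\top\rangle=2\sum_k(G\Delta_k)^\top\overline{\mathbf X}\mathbf E^\top G_k+\Big\langle G^\top\big\{2(\mathbf X-\overline{\mathbf X})\mathbf E^\top+\mathbf E\mathbf E^\top-\Gamma\big\}G,\ \Delta\Big\rangle.$$
By (c) and (A.3), the first term is at most $\nu\sum_k\|G\Delta_k\|$ in absolute value. By (b), (a) and polarization, the entries of the matrix paired with $\Delta$ are bounded by $4\sigma_+\sigma\eta+\sigma^2(\sqrt2\eta+\eta^2)\le\mu$. $\square$

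**Lemma 5.** *On the event of Lemma 4, for all $A\in\mathcal C$ and all $\tau\in\mathcal T$ with $\tau\ge h(A)$,*
$$\|\widehat A_\tau-S\|_F^2\le\|A-S\|_F^2+\Big(b\sqrt{r(A)}+(8\nu+12\mu\tau)h(A)\Big)^2. \tag{A.4}$$

**Proof.** Let $J$ attain $h=h(A)$, and write $A=G\Psi G^\top$ with $\Psi\succeq0$ supported on $J\times J$. Put $\Delta=\widehat\Psi-\Psi$, $D=G\Delta G^\top$ and
$$u=\sum_{k\in J}\|G\Delta_k\|,\quad u'=\sum_{k\notin J}\|G\Delta_k\|,\quad v=\sum_{j,k\in J}|\Delta_{jk}|,\quad v'=|\Delta|_1-v.$$

We use (3.1) twice. First apply it to the columns $\Delta_k$, $k\in J$, and sum. Symmetry gives $\sum_{j\notin J,k\in J}|\Delta_{jk}|\le v'/2$, so
$$v\le hu+v'/3. \tag{A.5}$$
Then apply it to $\beta=\Delta G^\top\xi$ with $\xi\sim\mathcal N(0,I_n)$, and take expectations. This kind of averaging is known from joint sparse recovery (Lai and Liu, 2011). Since $\mathbb E|\beta_k|=\sqrt{2/\pi}\,\|G\Delta_k\|$ and $\mathbb E\|G\beta\|\le\|D\|_F$,
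$$u\le\sqrt{\pi/2}\,h\|D\|_F+2u'/3. \tag{A.6}$$

The first-order optimality condition for (2.5) and the triangle inequality give
$$\langle\widehat A_\tau-T,D\rangle\le(5\nu+6\mu\tau)(u-u')+2\mu(v-v').$$
By (2.2) and Lemmas 1 and 4, and then by (A.5), $h\le\tau$ and (A.6),
$$\begin{aligned}\langle\widehat A_\tau-S,D\rangle-b\sqrt{r(A)}\|D\|_F&\le(6\nu+6\mu\tau)u-(4\nu+6\mu\tau)u'+\mu(3v-v')\\&\le(6\nu+9\mu\tau)(u-2u'/3)\\&\le(8\nu+12\mu\tau)h\|D\|_F.\end{aligned}$$
Conclude with the identity $2\langle\widehat A_\tau-S,D\rangle=\|\widehat A_\tau-S\|_F^2+\|D\|_F^2-\|A-S\|_F^2$ and the inequality $2yz-z^2\le y^2$. $\square$

It remains to analyse $\hat\tau$. Fix $A$ and put $h=h(A)$, $d=\|A-S\|_F$ and $f=b\sqrt{r(A)}$. We claim that
$$\|\widehat\Sigma_{\rm cvx}-S\|_F\le d+2f+20q(h). \tag{A.7}$$
If $A=0$, then $h=0$ and this follows from (A.4). Otherwise $h\ge1$, as one sees by taking a coordinate vector in (3.1). Choose $\tau_0\in\mathcal T\cap[h,2h)$. By (A.4), $\|\widehat A_\tau-S\|_F\le d+f+q(\tau)$ for all $\tau\ge\tau_0$ in $\mathcal T$.

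If $\hat\tau\le\tau_0$, the definition of $\hat\tau$ gives $\|\widehat A_{\hat\tau}-S\|_F\le d+f+5q(\tau_0)\le d+f+20q(h)$.

If $\hat\tau>\tau_0$, then $\hat\tau/2\ge\tau_0$ was rejected. For some $\tau'\ge\hat\tau$ we thus have
$$4q(\tau')<\|\widehat A_{\hat\tau/2}-\widehat A_{\tau'}\|_F\le2(d+f)+2q(\tau').$$
Hence $12\mu\hat\tau^2\le q(\tau')<d+f$. Writing $q=q(h)$, we obtain $12\mu\hat\tau h\le\sqrt{q(d+f)}$. Apply (A.4) at $\hat\tau$, and then the triangle inequality in $\mathbb R^2$:
$$\|\widehat A_{\hat\tau}-S\|_F\le\Big\{d^2+\big(\sqrt{qd}+f+q+\sqrt{qf}\big)^2\Big\}^{1/2}\le\sqrt{d^2+qd}+f+q+\sqrt{qf}\le d+\tfrac32f+2q.$$
This proves (A.7). The theorem follows from the triangle inequality, $20q(h)=160\nu h+240\mu h^2$, (A.3), and $\rho(\mathbf X)=\sqrt{\operatorname{tr}S/N}+\eta\|S\|_2^{1/2}$. $\square$

### A.5 Proof of Theorem 3

Work on the event of Lemma 2. Take $D=vv^\top$ in (A.1), with $v$ a unit vector of $V_J$. Then $\|D\mathbf X\|_*=\|D\mathbf X\|_F\le\|S\|_2^{1/2}$. Since $\alpha_k\le\zeta_k$,
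$$\|P_JZP_J\|_2\le28\big\{\sigma\zeta_k(\|S\|_2^{1/2}+\sigma)+\sigma^2\zeta_k^2\big\}\le w_k(S),\qquad k=|J|.$$
The inequality $u_k\sqrt y\le2u_k^2+y/8$ shows that, for all matrices $A,A'$,
$$w_k(A')\le2w_k(A)+\|A-A'\|_2/8. \tag{A.8}$$
Together with (2.2), these bounds give $F_0(A)\le\frac98\|S-A\|_2+b$.

Fix $A\in\mathcal C$. Put $\widehat A=\widehat\Sigma_{\rm op}$ and $d=\|\widehat A-A\|_2$. Let $J$ be the union of sets attaining $s(A)$ and $s(\widehat A)$. Then $\widehat A-A=P_J(\widehat A-A)P_J$, and $w_{|J|}\le w_{s(A)}+w_{s(\widehat A)}$. Using (A.8) for the two mixed terms,
$$d\le F_0(A)+F_0(\widehat A)+2w_{|J|}(A)+2w_{|J|}(\widehat A)\le F(A)+F(\widehat A)+d/2.$$
Hence $d\le4F(A)\le\frac92\|S-A\|_2+4b+24w_{s(A)}(A)$. The triangle inequality completes the proof. $\square$

### A.6 Proof of Theorem 4

For (i), note that $\|\Sigma\|_F^2\le r\Lambda^2$, and that $\mathcal R=r\Lambda^2$ if $r>N$. If $r\le N$, then
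$$\mathbb E\|S-\Sigma\|_F^2=\frac{(\operatorname{tr}\Sigma)^2+\|\Sigma\|_F^2}N\le\frac{2r^2\Lambda^2}N\le2\mathcal R.$$
Apply Markov's inequality and Theorem 1 with the better of $A=\Sigma$ and $A=0$.

For (ii) we use local packings, as in Vu and Lei (2013), and a volume argument, as in Ma and Wu (2015). Below, $c>0$ depends at most on $\omega$ and may change from line to line. For covariance matrices $C_0,C_1\succeq aI$, the symmetrized Kullback–Leibler divergence gives
$$\mathrm{KL}\big(\mathcal N(0,C_1),\mathcal N(0,C_0)\big)\le\tfrac12\operatorname{tr}\big\{C_0^{-1}(C_1-C_0)C_1^{-1}(C_1-C_0)\big\}\le\frac{\|C_1-C_0\|_F^2}{2a^2}. \tag{A.9}$$

**Lemma 6.** *Let $\Xi$ be a standard Gaussian element of a $d$-dimensional space of matrices with the Frobenius inner product, and let $\mathbb E\|\Xi\|_2\le w$. The operator norm unit ball of this space contains at least $e^{2d}$ matrices at mutual Frobenius distances at least $\sqrt d/(50w)$.*

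**Proof.** The matrix $\Xi/(2w)$ lies in the unit ball with probability at least $\frac12$. A Euclidean ball of radius $\sqrt d$ in $\mathbb R^d$ has volume at most $(2\pi e)^{d/2}$. Hence $\Xi/(2w)$ lies in any given Frobenius ball of radius $\sqrt d/(50w)$ with probability at most $(\sqrt e/25)^d\le e^{-2d}/2$. The balls of that radius around a maximal separated set cover the unit ball. $\square$

Let $U$ be an $n\times r$ matrix whose columns form an orthonormal basis of $V_{\{1,\dots,r\}}$.

*Step 1: uncertainty on the noise.* Let $a=\min(b_0,\Lambda)$. The pairs $(\Sigma,\Gamma)=(0,\sigma^2I_n)$ and $(aUU^\top,\sigma^2I_n-aUU^\top)$ belong to $\mathcal P$ and give the same law to the data. Under one of them, the squared error is at least $\frac14\min(r\Lambda^2,rb_0^2)$ with probability at least $\frac12$.

From now on $\Gamma=\sigma^2I_n$, and $\mathbb P_0$ denotes the law of the data for $V=0$.

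*Step 2: sampling of the process.* Apply Lemma 6 to the symmetric $r\times r$ matrices, with $w=2\sqrt r$. We obtain a set $\mathcal V$ with $\log|\mathcal V|\ge r(r+1)$ and squared distances at least $cr$. Let
$$\Sigma_V=\tfrac\Lambda2U(I_r+\varepsilon V)U^\top,\qquad\varepsilon=\tfrac14\min(1,\sqrt{r/N}).$$
These models belong to $\mathcal P$. Adding noise does not increase divergences, so (A.9), applied to $I_r+\varepsilon V$ and $I_r$, gives $\mathrm{KL}(\mathbb P_V,\mathbb P_0)\le2N\varepsilon^2r\le r^2/8$. By (F4), we obtain the lower bound $c\min(r\Lambda^2,r^2\Lambda^2/N)$.

*Step 3: unknown range.* Let $m=\max(1,\lfloor r/2\rfloor)$ and $k=s-m$, so that $r/3\le m\le s/2\le k$. We construct a set $\mathcal V$ of $(M-m)\times m$ matrices, each with at most $k$ nonzero rows and operator norm at most one, such that
$$\|V-V'\|_F^2\ge cm\quad(V\ne V'),\qquad\log|\mathcal V|\ge\max\big(2,\ cs\{r+\log(eM/s)\}\big).$$
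Lemma 6 for $k\times m$ matrices, padded with zero rows, gives such a separated set with $\log|\mathcal V|\ge2km\ge sr/3$. This suffices if $M<256s$.

If $M\ge256s$, we build a second set and keep the larger of the two. Let $j=\lfloor k/m\rfloor$, $d=jm\in[s/4,k]$ and $p=\lfloor M/s\rfloor\ge256$. Since $dp\le M-m$, we can choose $d$ disjoint blocks of $p$ rows and assign $j$ blocks to each column. A word in $\{1,\dots,p\}^d$ selects one row in each block. Put $j^{-1/2}$ in that row, in the assigned column, and zeros elsewhere. The resulting matrix has orthonormal columns, and words at Hamming distance at least $d/2$ give matrices at squared distance at least $m$. A Hamming ball of radius $d/2$ contains at most $2^dp^{d/2}$ words. A maximal separated set therefore has at least $(\sqrt p/2)^d\ge p^{3d/8}$ elements, and its log-cardinality is at least $cs\log(eM/s)$.

For $0<\varepsilon\le1$, define
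$$B_V=\begin{pmatrix}I_m\\\varepsilon V\end{pmatrix},\qquad\Sigma_V=\frac\Lambda{2\omega}GB_VB_V^\top G^\top.$$
These models belong to $\mathcal P$. The assumption on $G$ yields
$$\|\Sigma_V-\Sigma_{V'}\|_F^2\ge c\Lambda^2\varepsilon^2m,\qquad\|\Sigma_V-\Sigma_0\|_F\le\tfrac32\Lambda\varepsilon\sqrt m.$$
By (A.9), $\mathrm{KL}(\mathbb P_V,\mathbb P_0)\le9N\Lambda^2\varepsilon^2m/(8\sigma^4)$. Alternatively, write $X_i=\sqrt{\Lambda/(2\omega)}\,GB_V\xi_i$ with $\xi_i\sim\mathcal N(0,I_m)$. Adding the $\xi_i$ to the data can only increase the divergence, which gives $\mathrm{KL}(\mathbb P_V,\mathbb P_0)\le N\Lambda\varepsilon^2m/(4\sigma^2)$. Together,
$$\mathrm{KL}(\mathbb P_V,\mathbb P_0)\le\frac{3N\Lambda^2\varepsilon^2m}{\sigma^2(\Lambda+\sigma^2)}.$$
Choose $\varepsilon^2=\min\{1,\ \sigma^2(\Lambda+\sigma^2)\log|\mathcal V|/(24N\Lambda^2m)\}$. Then (F4) gives the lower bound
$$c\min\Big(r\Lambda^2,\ \frac{\sigma^2(\Lambda+\sigma^2)s\{r+\log(eM/s)\}}N\Big).$$
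The largest of the three minima in Steps 1–3 is at least $\mathcal R/3$. $\square$

### A.7 Proof of Proposition 2

Let $\Lambda=\sqrt{n/N}=\|\Sigma\|_F$, and let $T'$ denote either $\widetilde S$ or $\widetilde S-I_n$. The optimality condition over symmetric matrices reads
$$T'-\widehat\Sigma_\lambda=\lambda(U+U^\top)/2, \tag{A.10}$$
where $\|U_k\|\le1$ for all $k$, and $U_k$ is the normalized $k$th column of $\widehat\Sigma_\lambda$ when that column is nonzero. In particular, $\|T'-\widehat\Sigma_\lambda\|_F\le\lambda\sqrt n$.

Let $W$ be $\widetilde S$ with its first row and column deleted. It has rank at most $N$ and trace $n(1+o_P(1))$. Considering its $N$ largest eigenvalues, we get
$$\|T'-\Sigma\|_F\ge(\operatorname{tr}W-N)/\sqrt N=(1+o_P(1))\Lambda\sqrt n.$$
Also $T'_{11}=(1+o_P(1))\Lambda$. These remainders do not depend on $\lambda$.

Suppose that $\|\widehat\Sigma_\lambda-\Sigma\|_F<\Lambda/4$ for some $\lambda$. Then $\lambda\ge(1-o_P(1))\Lambda$. Moreover, $(\widehat\Sigma_\lambda)_{11}\ge3\Lambda/4$ and the first column has norm at most $5\Lambda/4$, so $U_{11}\ge3/5$. By (A.10), $(\widehat\Sigma_\lambda)_{11}\le(2/5+o_P(1))\Lambda$. This is a contradiction with probability tending to one.

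Finally, $b=0$ and $s(\Sigma)=h(\Sigma)=1$. Theorems 1 and 2 with $A=\Sigma$ bound the errors of our two estimators by $O_P(\Lambda/\sqrt N+\sqrt{\Lambda\log n/N})=o_P(\Lambda)$. $\square$
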